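\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=(\arabic*),ref=\arabic*}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\la}[1]{\mathrm{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\A}{\mathfrak A}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Sync}{\operatorname{Sync}}

\title{Ordinal Bounds for Iterated Public Announcements:\\ Stabilization, Extinction, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each epistemic formula $\varphi$, we consider the least ordinal by which all models stabilize under transfinitely iterated announcements of $\varphi$, and we determine which ordinals occur in this way. The results hold for state elimination (PAL) and arrow elimination (BPAL), over K and, with at least two agents, over S5. First, the bounds that occur are exactly the ordinals that are least models of universal second-order sentences about their order. Second, if $\varphi$ is commonly unknowable, the bound is the time by which all models become extinct. An ordinal is such an extinction time iff, for some satisfiable first-order sentence about a linear order, it is the least ordinal that is not an initial segment of any model. Thus $\omega\cdot2$, $\omega_1$, and $(2^{\aleph_0})^+$ are extinction times, whereas $\omega$ and $\omega_1^{\mathrm{CK}}$ are not. Finally, finite stabilization is $\Sigma^0_1$-complete, which answers a question of Yamada, and $\omega$-stabilization is $\Pi^1_1$-complete.
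\end{abstract}

\section{Introduction}
A public announcement changes what agents know, and so it can change the truth value of the announced formula. In \emph{public announcement logic} (PAL), the states that falsify the formula disappear \citep{plaza}. In \emph{believed public announcement logic} (BPAL), the arrows into those states disappear instead \citep{gg}. Either operation can be repeated through the ordinals. The first stage at which a model stops changing is its \emph{stabilization rank}.

\citet{yamadaA} proves two theorems about this process that are our starting point. His Theorem~24(4) gives one formula whose stabilization ranks include all nonzero ordinals. His Theorem~28 shows that every model becomes extinct at some ordinal stage iff the formula is commonly unknowable. He also characterizes the formulas whose ranks are all finite, or all at most $\omega$, and asks whether the former property is decidable.

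In this paper, we determine all possible optimal bounds on stabilization and on extinction. The \emph{stabilization bound} of a formula is the supremum of its ranks over all models. For a commonly unknowable formula, we call it the \emph{extinction time}. Everything below holds in PAL and in BPAL, over K and, when there are at least two agents, over S5.

The results are these. Theorem~\ref{thm:stabilization} shows that an ordinal $\gamma$ is a stabilization bound iff it is the least ordinal satisfying some $\Pi^1_1$ sentence about its order. In that case some formula has exactly the ordinals $\alpha\leq\gamma$ as its ranks. Theorem~\ref{thm:extinction}, our main result, shows that $\gamma$ is an extinction time iff it is the least ordinal that is not an initial segment of any model of some fixed satisfiable first-order sentence. The two classes differ, as Table~\ref{tab:examples} shows. Theorem~\ref{thm:complexity} shows that finite stabilization is $\Sigma^0_1$-complete and that $\omega$-stabilization is $\Pi^1_1$-complete.

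\begin{table}[htbp]
\centering
\caption{Examples from Corollary~\ref{cor:examples}.}\label{tab:examples}
\begin{tabular}{lcc}
\hline
\textbf{Ordinal} & \textbf{Stabilization bound} & \textbf{Extinction time}\\
\hline
$1,2,3,\ldots$ & Yes & Yes\\
$\omega$ & Yes & No\\
Recursive ordinals above $\omega$ & Yes & Yes\\
$\omega_1^{\mathrm{CK}}$ & Yes & No\\
$\omega_1$ and $(2^{\aleph_0})^+$ & Yes & Yes\\
\hline
\end{tabular}
\end{table}

The closest work on announcements, besides \citet{yamadaA}, is \citet{yamadaB}, which proves finite stabilization equivalent to several forms of stabilization of truth. \citet{mm} use domino systems to show that satisfiability is undecidable when iteration is added to the language. \citet{dgk} prove undecidability for modal logic with inflationary fixed points. We borrow from these last two papers the idea of representing a number by the stage at which a state changes status. Our setting adds two constraints: only one basic modal formula is iterated, and its behavior must be controlled at every state of every model.

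For monotone iterations, the corresponding notion is the closure ordinal of a $\mu$-calculus formula. Every ordinal below $\omega^2$ is a closure ordinal \citep{czarnecki}, and so is $\omega_1$ \citep{gs}. With converse modalities, every ordinal below $\omega^\omega$ occurs \citep{mv}. Countable closure ordinals in the $\Sigma$-fragment are below $\omega^2$ \citep{abl}, and finite boundedness of monotone modal inductions is decidable \citep{otto}. For nonmonotone inductive definitions over the natural numbers, \citet{ra} relate closure ordinals to reflection properties.

Section~\ref{sec:definitions} fixes notation. Section~\ref{sec:programs} puts existential second-order properties of ordinals into a normal form, and Section~\ref{sec:simulation} evaluates this normal form by announcements. Section~\ref{sec:bounds} proves the characterizations and their consequences. Section~\ref{sec:conclusion} concludes.

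\section{Basic definitions}\label{sec:definitions}
We work in ZFC. Formulas of $\mathcal L$ are built from proposition letters by Boolean connectives and modalities $\Box_i$, where $i$ ranges over a finite nonempty set $G$ of agents. Models are Kripke models of any cardinality. Initial models are nonempty, but updates may be empty. \emph{Throughout, initial models range either over K, or over S5 with $|G|\geq2$.}

\begin{definition}
Fix $\varphi\in\mathcal L$ and a model $M$ with domain $W$. Let $S_0=W$, let
\[
S_{\alpha+1}=\{w\in S_\alpha: M\upharpoonright S_\alpha,w\models\varphi\},
\]
and take intersections at limits. The \emph{PAL iterates} are the models $M\upharpoonright S_\alpha$. A state is \emph{alive at} $\alpha$ if it is in $S_\alpha$, and \emph{removed at} $\alpha$ if it is in $S_\alpha\setminus S_{\alpha+1}$. We write $w\models_\alpha\chi$ if $w\in S_\alpha$ and $M\upharpoonright S_\alpha,w\models\chi$.

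The \emph{BPAL iterates} keep all states. A successor step deletes the arrows whose targets currently falsify $\varphi$, and the relations are intersected at limits.

In either semantics, the \emph{rank} $\widehat\rho_\varphi(M)$ is the least $\alpha$ such that the iterates at $\alpha$ and $\alpha+1$ coincide. The \emph{spectrum} of $\varphi$ is the class of all its ranks. The \emph{stabilization bound} $b(\varphi)$ is their supremum, or $\infty$ if they are unbounded.
\end{definition}

The rank of a disjoint union is the supremum of the ranks of its components. Hence $b(\varphi)$ is attained whenever it is an ordinal.

A formula $\varphi$ is \emph{commonly unknowable} if there is no pointed model in which $\varphi$ holds at the point and at all states reachable from it. We use two results of \citet{yamadaA}.
\begin{enumerate}[label=(Y\arabic*)]
\item The BPAL iterate at $\alpha$ has exactly those original arrows whose targets lie in $S_\alpha$ (proof of Theorem~24(1)).
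\item A formula is commonly unknowable iff every model is eventually empty in PAL, iff every model is eventually edgeless in BPAL (Theorem~28).
\end{enumerate}
For commonly unknowable $\varphi$, the bound $b(\varphi)$ is therefore the first stage, if any, at which all models are empty or edgeless. We call it the \emph{extinction time} of $\varphi$.

\begin{definition}
A $\Sigma^1_1$ sentence is a first-order sentence preceded by existential relation quantifiers, and a $\Pi^1_1$ sentence is the negation of one.
\begin{itemize}
\item An ordinal $\gamma$ is \emph{$\Pi^1_1$-describable} if, for some $\Pi^1_1$ sentence $\Theta$ in the vocabulary $\{<\}$, it is the least ordinal with $(\gamma,<)\models\Theta$. This includes all finite ordinals, $0$ among them.
\item Let $\psi$ be a satisfiable first-order sentence, in any finite vocabulary, which implies that $\lhd$ strictly linearly orders a unary predicate $I$. The \emph{height} of $\psi$ is the least ordinal, if there is one, that is not the order type of an initial segment of $(I,\lhd)$ in any model of $\psi$. Such an ordinal is a \emph{first-order height}.
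\end{itemize}
\end{definition}
Here $(I,\lhd)$ need not be well-ordered, and initial segments may be empty or all of $I$. In particular, heights are nonzero.

The next two lemmas let us work in PAL with any finite number of arbitrary relations.

\begin{lemma}[PAL and BPAL]\label{lem:bpal}
Every PAL rank of $\varphi$ is a BPAL rank, and $b(\varphi)$ is the same in both semantics. Hence the two spectra agree whenever the PAL spectrum is downward closed.
\end{lemma}
\begin{proof}
By (Y1), the BPAL rank of a model is at most its PAL rank, with equality in reflexive models. Over K, add a state with an arrow to each old state and with no incoming arrow. The old states evolve as before, so by (Y1) the BPAL rank of the new model is the PAL rank of the old one.
\end{proof}

A \emph{labelled model} has one arbitrary relation for each label in a finite set. A \emph{labelled formula} uses a diamond $\Diamond_\ell$ for each label $\ell$.

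\begin{lemma}[Elimination of labels]\label{lem:labels}
From a labelled formula $\varphi$ one can compute $\varphi'\in\mathcal L$ with the same PAL spectrum. Moreover, $\varphi'$ is commonly unknowable iff every labelled model is eventually empty under $\varphi$.
\end{lemma}
\begin{proof}
If $G=\{i\}$, put $L\chi=\Diamond_i\chi$. Otherwise choose distinct agents $a,b$ and a fresh letter $p$, and use the modality from the proof of \citet[Theorem~24(4)]{yamadaA}:
\[
L\chi=(p\land\Diamond_a(\lnot p\land\chi))\lor(\lnot p\land\Diamond_b(p\land\chi)).
\]
In both cases $L$ is the diamond of a relation $\to$ whose definition commutes with taking induced submodels. Obtain $\varphi'$ by recursively replacing $\Diamond_\ell\chi$ with $L(q_\ell\land\chi)$, where the $q_\ell$ are fresh. Given a model $N$, let $N^\circ$ have an $\ell$-arrow from $w$ to $v$ iff $w\to v$ and $q_\ell$ holds at $v$. The same states are alive at each stage in $N$ under $\varphi'$ and in $N^\circ$ under $\varphi$.

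Conversely, unravel a labelled model $M$ into the forest of all its finite labelled paths. A path inherits the letters of $\varphi$ from its endpoint, and it satisfies $q_\ell$ iff its last arrow has label $\ell$. With one agent, take the child relation as accessibility. With more agents, make $p$ true exactly at even depths. A node and its children form an $a$-class if the node has even depth, and a $b$-class otherwise. All remaining classes are singletons. In the resulting model $N$, the relation $\to$ is the child relation. The endpoint map is thus a surjective bounded morphism from $N^\circ$ to $M$. By induction on stages, a path is alive iff its endpoint is. Both assertions follow.
\end{proof}

\section{Programs on ordinals}\label{sec:programs}
In this section, we replace quantification over relations by quantification over sets together with a simple recursion.

A \emph{word} of length $\alpha$ is a structure $u=(\alpha,<,Q_1,\ldots,Q_r)$ with $Q_i\subseteq\alpha$. For $r=0$, a word is just an ordinal. The \emph{factor} $u[\sigma,\tau)$ is the restriction of $u$ to $[\sigma,\tau)$, shifted to start at $0$. It is a \emph{proper prefix} if $\sigma=0$ and $\tau<\alpha$.

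Order pairs of ordinals first by their maximum and then lexicographically. Call this order $\prec$, and let $\Gamma(x,y)$ be the order type of the predecessors of $(x,y)$. Put
\[
\code{x,y}=\Gamma(x,y)+1,\qquad \code{x}=x,\qquad
\code{x_1,\ldots,x_n}=\code{x_1,\code{x_2,\ldots,x_n}}.
\]
The pairing is injective, increasing in each argument, and larger than both arguments. Infinite cardinals are closed under it \citep[Chapter~3]{jech}. By induction, $(\beta\times\beta,\prec)$ has type at most $\omega^\beta$, so ordinals $\gamma$ with $\omega^\gamma=\gamma$ are closed under it too. Powers of $\omega$ are always ordinal powers.

\begin{lemma}[Additional elements]\label{lem:projective}
Suppose that a property of words says that the word, with its domain named by a predicate, can be extended by new elements and relations to a model of a given first-order sentence. On infinite words, this property is expressed by a $\Sigma^1_1$ sentence computable from the given one.
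\end{lemma}
\begin{proof}
By the downward L\"owenheim--Skolem theorem, the extension can be chosen to have the cardinality of the word. Quantify over a copy of it on the domain of the word, and over the embedding of the word into that copy.
\end{proof}

When applying Lemma~\ref{lem:projective} to a word of length $\beta$, we may use ordinal sums, products, powers of $\omega$, and pairing, starting from arguments at most $\beta$. To do so, adjoin a linear order in which $\beta$ is the set of predecessors of an element, with total operations satisfying the usual first-order recursion equations. Any cardinal above $\beta$ provides such an order. In any such order, transfinite induction shows that the operations map the largest well-ordered initial segment into itself and are correct there.

\begin{definition}[Programs]
A \emph{program} consists of
\begin{itemize}
\item a finite set $\mathcal P$ of unary symbols containing $Q_1,\ldots,Q_r$;
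\item finitely many symbols $R$, each of some arity $k+1\geq2$ and with a formula $\delta_R(x_1,\ldots,x_k)$;
\item a sentence $\theta$.
\end{itemize}
The formulas $\delta_R$ and $\theta$ are first-order in $<$ and all these symbols. Given an interpretation $\bar P$ of $\mathcal P$ in $\alpha$, define the relations $R$ by simultaneous recursion on their last argument:
\[
R(\bar x,z)\iff x_1,\ldots,x_k<z\ \text{ and }\ \A_z\models\delta_R(\bar x).
\]
Here $\A_z$ is the structure with domain $z$ and the restrictions of $<$, $\bar P$, and the relations $R$. The program \emph{accepts} a word of length $\alpha>0$ if $\A_\alpha\models\theta$ for some $\bar P$ extending the predicates of the word. It always accepts the empty word.
\end{definition}
This form of recursion is modelled on the bounded truth predicate of \citet{koepke}.

\begin{lemma}[Normal form]\label{lem:normal}
From a $\Sigma^1_1$ sentence $\Psi$ about words one can compute a program that accepts exactly the finite words and the infinite words satisfying $\Psi$.
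\end{lemma}
\begin{proof}
Write $\Psi=\exists X_1\cdots\exists X_n\,\chi$ with $\chi$ first-order. The program has extra unary symbols $K,E,P_1,\ldots,P_n$ and recursive symbols $J,F$.

Let $\delta_J(x,y)$ say that the domain has a greatest element and that $(x,y)$ is the $\prec$-least pair with $\lnot\exists z'J(x,y,z')$. By induction on $z$,
\[
J(x,y,z)\iff z=\code{x,y}.
\]
Indeed, if $z=\xi+1$, the pairs already used in $\A_z$ are those with $\Gamma$-value below $\xi$, and the pair with value $\xi$ has both coordinates below $z$. If $z$ is not a successor, both sides are false.

Write $x\sqsubseteq y$ for $\exists z'(J(x,y,z')\land E(z'))$. Let $\delta_F(x)$ say that $K$ is nonempty and that $x$ is $\sqsubseteq$-least among the $y$ with $y\sqsubseteq y$ and $\lnot\exists z'F(y,z')$. Put
\[
H(z,x):=(\lnot K(z)\land J(z,z,x))\lor(z=\min K\land x=0)\lor F(x,z).
\]
Obtain $\chi'$ from $\chi$ by replacing each $X_j(z_1,\ldots,z_m)$ with
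\[
\exists x_1\cdots\exists x_m\Bigl(\bigwedge_i H(z_i,x_i)\land P_j(\code{x_1,\ldots,x_m})\Bigr),
\]
where the code is expressed using $J$. Let $\theta$ say that the domain is finite or $\chi'$ holds. Finiteness is first-order on ordinals: there is a greatest element and no limit point.

If an infinite word is accepted, the substituted formulas define witnesses for $\Psi$. Conversely, let $X_1,\ldots,X_n$ witness $\Psi$ in a word of infinite length $\alpha$, and let $\kappa=|\alpha|$. Choose an injection $h\colon\alpha\to\kappa$ with $h(\xi)=\code{\xi,\xi}$ for $\xi<\kappa$, and with $h(\kappa)=0$ if $\kappa<\alpha$. Put
\[
K=[\kappa,\alpha),\qquad E=\{\code{h(\eta),h(\xi)}:\kappa<\eta\leq\xi<\alpha\}.
\]
For $z\leq\kappa$, the predicate $K$ is empty in $\A_z$. For $z>\kappa$, all of $E$ lies in $\A_z$. Induction on $z$ now shows that $F(x,z)$ holds iff $z>\kappa$ and $x=h(z)$. Hence $H$ defines the graph of $h$ in $\A_\alpha$. Taking $P_j=\{\code{h(z_1),\ldots,h(z_m)}:\bar z\in X_j\}$ makes $\chi'$ true.
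\end{proof}

\section{Simulation by announcements}\label{sec:simulation}
We now associate two labelled formulas with a program: $\varphi_S$ for stabilization and $\varphi_E$ for extinction.

\subsection{The formulas}
Write the formulas of the program using only $\lnot,\land,\exists$, with equality expressed by $<$. Let $\Var$ be the finite nonempty set of their variables, and let $d\geq1$ bound their quantifier depths. Let $\Phi$ consist of their subformulas and all atoms $x<y$ with $x,y\in\Var$. We use a proposition letter $p_\vartheta$ for each $\vartheta\in\Phi$ and a letter $\f{top}$. Three exclusive and exhaustive propositional formulas $T,C,N$ in further letters divide the states into \emph{timers}, \emph{certificates}, and \emph{positions}.

The intended roles are as follows. A timer represents the ordinal at which it \emph{flashes}, and it is removed at that stage. A position points to timers and so represents sets of ordinals and a variable assignment. A certificate checks the positions below it and is removed if it finds an error. Since every iterate is itself a model, a formula cannot recognize stage $0$. Each position therefore also has an \emph{origin}, before which it is exempt from the checks.

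Each label has a target sort:
\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Labels} & \textbf{Target sort}\\
\hline
The \emph{data labels} $j\in D:=\{\la{org}\}\cup\mathcal P\cup\Var$, and $m_1,\ldots,m_r$ & $T$\\
$\la{cert}$, $\la{ref}$, and each atom $a\in\Phi$ of the form $R(\bar y,y)$ & $C$\\
$\la{root}$, and $x^*$ for each $x\in\Var$ & $N$\\
\hline
\end{tabular}
\end{center}
If $\ell$ has target sort $Z$, put $\dia\ell\chi=\Diamond_\ell(Z\land\chi)$ and $[\ell]\chi=\lnot\dia\ell\lnot\chi$. An \emph{$\ell$-successor} always means one of sort $Z$. The formula $\Box^{\leq k}\chi$ says that $\chi$ holds after every sequence of at most $k$ steps to $x^*$-successors ($x\in\Var$), and $\Diamond^{\leq k}$ is its dual. For a box operator $B$, put
\[
\Sync(B;\chi,\chi'):=(\chi\to B\chi')\land(\lnot\chi\to B\lnot\chi').
\]
Define
\begin{gather*}
\f{done}_k:=\Box^{\leq k}\bigwedge_{j\in D}[j]\bot,\qquad
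\f{done}:=[\la{root}]\f{done}_d,\qquad
\f{flash}:=T\land\dia{\la{cert}}(\f{top}\land\f{done}),\\
f_j:=\dia j\f{flash},\qquad n_j:=\dia j\lnot\f{flash},\qquad
\f{start}:=f_{\la{org}}\land\lnot n_{\la{org}}.
\end{gather*}
The two formulas differ only in two components, $\f{lic}$ and $\f{near}$. For $\varphi_S$, put
\[
\f{lic}:=\top,\qquad
\f{near}:=\dia{\la{root}}\Diamond^{\leq d}\bigvee_{j\in D}\dia j\bigl(\f{flash}\lor\dia{\la{cert}}\dia{\la{root}}f_{\la{org}}\bigr).
\]
For $\varphi_E$, let $B_0\chi:=[\la{ref}](\f{done}\lor[\la{root}](n_{\la{org}}\lor\chi))$, and put
\[
\f{lic}:=\dia{\la{ref}}(\f{top}\land\f{done})\land\bigwedge_{i=1}^r\Sync(B_0;f_{m_i},f_{Q_i}),\qquad \f{near}:=\top.
\]
Under $\varphi_S$, a state will be removed only when there is a flash nearby. Under $\varphi_E$, a state will need a new licence at each stage in order to survive.

In both cases, let $\f{ok}$ be the conjunction of the following, for all $x\in\Var$ and all indicated formulas in $\Phi$.
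\begin{enumerate}[label=(L\arabic*)]
\item $\f{lic}\land\bigwedge_{j\in D}[j]\f{lic}$.
\item $(\f{start}\to\dia x\top)\land\lnot(f_x\land n_x)$.
\item $\dia{x^*}f_x$, $\ \Sync([x^*];\f{start},\f{start})$, and $\Sync([x^*];f_j,f_j)$ for $j\in(\mathcal P\cup\Var)\setminus\{x\}$.
\item The truth conditions
\begin{gather*}
p_{\lnot\vartheta}\leftrightarrow\lnot p_\vartheta,\qquad
p_{\vartheta\land\vartheta'}\leftrightarrow(p_\vartheta\land p_{\vartheta'}),\qquad
p_{\exists x\vartheta}\leftrightarrow\dia{x^*}p_\vartheta,\\
f_x\to(p_{x<y}\leftrightarrow n_y),\qquad f_x\to(p_{P(x)}\leftrightarrow f_P).
\end{gather*}
\item For $a=R(y_1,\ldots,y_k,y)$, with $g_a:=\bigwedge_i p_{y_i<y}$, the formulas
\begin{gather*}
p_a\to g_a,\qquad (g_a\land f_y)\to\dia a(\f{done}\land\dia{\la{root}}\top),\\
(g_a\land n_y)\to\Bigl([a]\f{near}\land\bigwedge_{(\chi,\chi')}\Sync([a][\la{root}];\chi,\chi')\Bigr).
\end{gather*}
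Here $(\chi,\chi')$ ranges over $(\f{start},\f{start})$, $(p_a,p_{\delta_R})$, the pairs $(f_P,f_P)$ for $P\in\mathcal P$, and the pairs $(f_{y_i},f_{x_i})$, where $x_1,\ldots,x_k$ are the argument variables of $\delta_R$.
\end{enumerate}
Finally, put
\[
\f{safe}_k:=\Box^{\leq k}(n_{\la{org}}\lor\f{ok}),\qquad
\f{duty}:=[\la{root}]\f{safe}_d\land\bigl(\f{top}\to\dia{\la{root}}(\f{start}\land p_\theta)\bigr).
\]
With the respective choices of $\f{lic}$ and $\f{near}$, the formulas $\varphi_S$ and $\varphi_E$ are
\[
\f{lic}\land\lnot\f{flash}\land\bigl((C\land\f{near})\to\f{duty}\bigr).
\]

\subsection{Correctness}
Fix any labelled model and iterate either formula. A position $v$ is \emph{$(\alpha,k)$-good} if $\alpha>0$ and
\[
v\models_0\f{start},\qquad v\models_\beta\f{safe}_k\ \text{ for all }\beta<\alpha,\qquad v\models_\alpha\f{done}_k.
\]
For such $v$, let $P^v=\{\beta<\alpha:v\models_\beta f_P\}$ for $P\in\mathcal P$, and let $\A^v_\alpha$ be the structure that the program builds from these sets.

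\begin{lemma}[Persistence and values]\label{lem:values}\leavevmode
\begin{enumerate}
\item Suppose that a position satisfies $\f{start}$ at $0$, and satisfies $n_{\la{org}}\lor\f{ok}$ at each stage below $\alpha$ at which it is alive. Then it never satisfies $n_{\la{org}}$, it is alive at $\alpha$, and it satisfies $\f{ok}$ at all stages below $\alpha$.
\item If $v$ is $(\alpha,k)$-good, there is an assignment $s_v\colon\Var\to\alpha$ such that, for $\beta<\alpha$,
\[
v\models_\beta f_x\iff\beta=s_v(x),\qquad v\models_\beta n_x\iff\beta<s_v(x).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1).} All $\la{org}$-successors flash at $0$ and are removed, so $n_{\la{org}}$ never holds. While the position is alive below $\alpha$, it therefore satisfies $\f{ok}$ and hence $\f{lic}$. A position satisfying $\f{lic}$ is not removed.

\emph{(2).} By (L2), $v$ has an $x$-successor at stage $0$. By $\f{done}_k$, this timer is removed at a stage below $\alpha$. By (L1) it satisfies $\f{lic}$ there, so it flashes. Let $s_v(x)$ be the first stage at which an $x$-successor flashes. At earlier stages that timer witnesses $n_x$. At stage $s_v(x)$, all remaining $x$-successors flash by (L2), and afterwards none is left.
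\end{proof}

\begin{lemma}[Truth]\label{lem:truth}
Let $v$ be $(\alpha,k)$-good and let $\vartheta\in\Phi$ have quantifier depth at most $k$. Then $p_\vartheta$ holds at $v$ iff $\A^v_\alpha\models\vartheta[s_v]$.
\end{lemma}
\begin{proof}
We use induction on $\alpha$ and, for fixed $\alpha$, on $\vartheta$. The atoms $x<y$ and $P(x)$ are handled by (L4) at stage $s_v(x)$. The Boolean cases also follow from (L4).

\emph{Quantifiers.} Let $\vartheta=\exists x\vartheta'$, so $k\geq1$. Every $x^*$-successor $v'$ of $v$ satisfies $\f{start}$ at $0$ by (L3). It satisfies $\f{safe}_{k-1}$ at each stage below $\alpha$ at which it is alive. By Lemma~\ref{lem:values}(1) it is alive at $\alpha$, and hence it is $(\alpha,k-1)$-good. By (L3), we have $\A^{v'}_\alpha=\A^v_\alpha$, the assignment $s_{v'}$ agrees with $s_v$ except possibly at $x$, and every $\beta<\alpha$ equals $s_{v'}(x)$ for some such $v'$. Now apply (L4) at stage $0$ and the hypothesis for $\vartheta'$.

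\emph{Recursive atoms.} Let $\vartheta=a=R(y_1,\ldots,y_l,y)$ and $\zeta=s_v(y)$. If some $s_v(y_i)\geq\zeta$, then both the atom and $g_a$ are false, and so is $p_a$. Otherwise $g_a$ holds and $0<\zeta<\alpha$. By (L5) at stage $\zeta$, there is an $a$-successor $c$ with $c\models_\zeta\f{done}$, and it has a root $v'$ alive at $\zeta$.

At each $\beta<\zeta$, (L5) gives $c\models_\beta\f{near}$. Since $c$ is not removed at $\beta$, it satisfies $\f{duty}$, so $v'\models_\beta\f{safe}_d$. The synchronization conditions give $v'\models_0\f{start}$, and thus $v'$ is $(\zeta,d)$-good. They also give $P^{v'}=P^v\cap\zeta$ and $s_{v'}(x_i)=s_v(y_i)$, and they equate $p_a$ at $v$ with $p_{\delta_R}$ at $v'$. By the hypothesis for $\zeta$, the latter holds iff $\A^{v'}_\zeta\models\delta_R(s_v(\bar y))$. This is the definition of $R(s_v(\bar y),\zeta)$ in $\A^v_\alpha$.
\end{proof}

\begin{corollary}\label{cor:certificate}
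Let $\alpha>0$. If a certificate satisfies $\f{duty}$ at all stages below $\alpha$ and $\f{top}\land\f{done}$ at $\alpha$, then it has an $(\alpha,d)$-good root $v$ with $\A^v_\alpha\models\theta$.
\end{corollary}
\begin{proof}
Take a root satisfying $\f{start}\land p_\theta$ at stage $0$. It is good by Lemma~\ref{lem:values}(1), and Lemma~\ref{lem:truth} applies.
\end{proof}

\begin{theorem}[Simulation]\label{thm:simulation}
For every program, the following hold in PAL over labelled models.
\begin{enumerate}
\item Let $r=0$, and let $\gamma$ be the least ordinal not accepted, or $\infty$ if there is none. The spectrum of $\varphi_S$ consists of all ordinals $\alpha\leq\gamma$.
\item Under $\varphi_E$, every model is eventually empty. If a state is alive at $\alpha$, then there is a word of length $\alpha$ whose proper prefixes are all accepted.
\item Suppose that $u$ has length $\alpha$ and that $u[\sigma,\tau)$ is accepted whenever $\sigma<\tau<\alpha$. Then, under $\varphi_E$, some model has a state alive at $\alpha$.
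\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The upper bound in (1).} Under $\varphi_S$, positions are never removed, and timers are removed only when they flash. We prove by induction on $\alpha$ that, if a certificate $c$ witnesses that a timer $t$ flashes at $\alpha$, then $c\models_\beta\f{duty}$ for all $\beta<\alpha$.

Fix $\beta<\alpha$. Since $t$ does not flash at $\beta$, the certificate $c$ does not satisfy $\f{done}$ at $\beta$. So some timer $t'$ alive at $\beta$ is reached from $c$ by a root arrow, at most $d$ arrows $x^*$, and a data arrow. The positions on this path persist, and $c\models_\alpha\f{done}$. Hence $t'$ flashes at some $\beta'\in[\beta,\alpha)$. If $\beta'=\beta$, then $c\models_\beta\f{near}$. If $\beta'>\beta$, the witness for $t'$ satisfies $\f{top}\land\f{duty}$ at $\beta$ by induction. Then $t'\models_\beta\dia{\la{cert}}\dia{\la{root}}f_{\la{org}}$, and again $c\models_\beta\f{near}$. As $c$ is not removed at $\beta$, it satisfies $\f{duty}$ there.

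By Corollary~\ref{cor:certificate}, timers flash only at accepted ordinals. If $\gamma\neq\infty$, both $\f{flash}$ and $\f{near}$ are therefore false everywhere at stage $\gamma$. Nothing is removed at $\gamma$, so all ranks are at most $\gamma$.

\emph{(2).} The formula $\f{top}\land\f{duty}$ implies $\lnot\f{done}$, since it provides a root with an $\la{org}$-successor. In a nonempty fixed point, $\f{lic}$ would give a certificate satisfying $\f{top}\land\f{done}\land\f{duty}$. So every model is eventually empty.

Let $w$ be alive at $\alpha$, and put $Q_i=\{\beta<\alpha:w\models_\beta f_{m_i}\}$. The state $w$ satisfies $\f{lic}$ at all stages below $\alpha$. For $0<\beta<\alpha$, choose a $\la{ref}$-successor $c$ with $c\models_\beta\f{top}\land\f{done}$. At each earlier stage, $c$ satisfies $\f{duty}$ and hence $\lnot\f{done}$. Corollary~\ref{cor:certificate} gives a $(\beta,d)$-good root $v$ of $c$ with $\A^v_\beta\models\theta$. Since $v$ never satisfies $n_{\la{org}}$, the synchronization in $\f{lic}$ gives $Q_i^v=Q_i\cap\beta$. Thus the prefix of length $\beta$ is accepted.

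\emph{(3) and the lower bound in (1).} Let $u$ be as in (3). For (1), take $u$ to be any ordinal $\alpha\leq\gamma$; it satisfies the same hypothesis. We build a model with the following states:
\begin{itemize}
\item a timer $t_\tau$ and a certificate $c_\tau$ for each $\tau<\alpha$;
\item a position $v=(\sigma,\tau,\bar P,s)$ and a certificate $c_v$ whenever $\sigma<\tau<\alpha$, $\bar P$ interprets $\mathcal P$ in $[\sigma,\tau)$, and $s\colon\Var\to[\sigma,\tau)$;
\item one further position $w$.
\end{itemize}
We call $\sigma$ the origin of $v$, and $\tau$ the \emph{horizon} of $v$, $c_v$, and $c_\tau$. The letter $\f{top}$ holds exactly at the $c_\tau$. The letter $p_\vartheta$ holds at $v$ iff $s$ satisfies $\vartheta$ in the structure that the program builds from $\bar P$ on the well-order $[\sigma,\tau)$. The arrows are as follows.
\begin{itemize}
\item The timer $t_\tau$ has a $\la{cert}$-arrow to $c_\tau$.
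\item For each $\sigma<\tau$, the certificate $c_\tau$ has one root $(\sigma,\tau,\bar P,s)$ that satisfies $p_\theta$ and whose sets $Q_i$ are those of $u$ on $[\sigma,\tau)$. It exists because $u[\sigma,\tau)$ is accepted. The only root of $c_v$ is $v$.
\item The position $v=(\sigma,\tau,\bar P,s)$ has an $\la{org}$-arrow to $t_\sigma$, an $x$-arrow to $t_{s(x)}$, $P$-arrows to the $t_\xi$ with $\xi\in P$, and $x^*$-arrows to all $(\sigma,\tau,\bar P,s[x\mapsto\xi])$ with $\xi\in[\sigma,\tau)$.
\item If $a=R(\bar y,y)$ and all $s(y_i)$ are below $\zeta=s(y)$, then $v$ has an $a$-arrow to $c_{v'}$. Here $v'=(\sigma,\zeta,\bar P\cap\zeta,s')$, where $s'(x_i)=s(y_i)$ and $s'$ has value $\sigma$ elsewhere.
\item Every state has $\la{ref}$-arrows to all $c_\tau$, and $m_i$-arrows to the $t_\xi$ with $\xi$ in the set $Q_i$ of $u$.
\end{itemize}
We claim that, under either formula and for all $\beta\leq\alpha$, every position is alive at $\beta$, every certificate of horizon at least $\beta$ is alive at $\beta$, and $t_\tau$ is alive at $\beta$ iff $\tau\geq\beta$. The initial and limit steps are immediate. Assume the claim at $\beta<\alpha$, and evaluate at this stage.

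A live certificate of horizon at most $\beta$ satisfies $\f{done}$, because the data arrows below it lead to timers that have been removed. For $\tau>\beta$, the certificate $c_\tau$ does not satisfy $\f{done}$, because it has a root with origin $\beta$. Hence $t_\beta$ is the only timer that flashes. So $f_j$ says that there is a $j$-arrow to $t_\beta$, and $n_j$ says that there is one to some $t_\xi$ with $\xi>\beta$. In particular, at a position with origin $\sigma$, the formula $\f{start}$ means $\sigma=\beta$ and $n_{\la{org}}$ means $\sigma>\beta$.

Every live state satisfies $\f{lic}$. For $\varphi_E$, the first conjunct is witnessed by $c_\beta$. The remaining conjuncts concern roots of the $c_\tau$ with $\sigma\leq\beta<\tau$, and these agree with $u$ at $\beta$.

Every position with $\sigma\leq\beta<\tau$ satisfies $\f{ok}$. We have just checked (L1), and (L2)--(L4) follow from the definitions of the arrows and letters. In (L5), $p_a\to g_a$ holds by the definition of $R$, so assume $g_a$. If $\beta=\zeta$, then $c_{v'}$ is alive, has a root, and satisfies $\f{done}$. If $\beta<\zeta$, the synchronization conditions hold by the choice of $v'$ and the recursion for $R$. Also $c_{v'}$ satisfies $\f{near}$, since an $x^*$-successor of $v'$ has an $x$-arrow to $t_\beta$.

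It follows that each certificate of horizon above $\beta$ satisfies $\f{duty}$; for $c_\tau$, the root with origin $\beta$ satisfies $\f{start}\land p_\theta$. These certificates survive, as do all positions and all $t_\tau$ with $\tau>\beta$, while $t_\beta$ is removed. This proves the claim.

In particular, $w$ is alive at $\alpha$, which proves (3). Under $\varphi_S$, a timer is removed at each $\beta<\alpha$. At stage $\alpha$ there are no timers, so nothing is removed. The rank is exactly $\alpha$, which completes (1).
\end{proof}

By Lemmas~\ref{lem:bpal} and~\ref{lem:labels}, we may from now on regard $\varphi_S$ and $\varphi_E$ as formulas of $\mathcal L$ and argue in PAL. The formula $\varphi_E$ is always commonly unknowable. If $r=0$ and $\delta$ is the least ordinal not accepted, Theorem~\ref{thm:simulation} gives
\begin{equation}\label{eq:bounds}
b(\varphi_S)=\delta,\qquad b(\varphi_E)=\delta+1.
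\end{equation}
If all ordinals are accepted, both bounds are $\infty$, and $\varphi_S$ has every ordinal as a rank, as in \citet[Theorem~24(4)]{yamadaA}.

\section{Stabilization and extinction}\label{sec:bounds}
\subsection{Stabilization bounds}
For $\varphi\in\mathcal L$, let $\mathrm{Run}_\varphi$ be the first-order sentence that describes a model in our frame class, a linear order $(I,\lhd)$, and a relation $A$ between states and elements of $I$, subject to the following axiom: $A(w,i)$ holds iff, for all $j\lhd i$, $A(w,j)$ holds and $w$ satisfies $\varphi$ in the submodel on $\{v:A(v,j)\}$. If the predecessors of $i$ have order type $\beta$, induction gives $\{w:A(w,i)\}=S_\beta$.

\begin{lemma}\label{lem:successor}
If $\delta+1$ is a first-order height, then $\delta$ is $\Pi^1_1$-describable.
\end{lemma}
\begin{proof}
We may assume that $\delta$ is infinite. Let $\psi$ have height $\delta+1$. For infinite $\alpha$, the statement that some model of $\psi$ has an initial segment of type $\alpha+1$ is $\Sigma^1_1$ by Lemma~\ref{lem:projective}. It holds iff $\alpha<\delta$. So $\delta$ is the least infinite ordinal satisfying its negation.
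\end{proof}

\begin{theorem}[Stabilization bounds]\label{thm:stabilization}
In PAL and in BPAL, over K and over S5 with $|G|\geq2$, the following are equivalent for an ordinal $\gamma$:
\begin{enumerate}
\item $\gamma=b(\varphi)$ for some $\varphi\in\mathcal L$.
\item Some $\varphi\in\mathcal L$ has spectrum $\{\alpha:\alpha\leq\gamma\}$.
\item $\gamma$ is $\Pi^1_1$-describable.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{$(1)\Rightarrow(3)$.} Let $\psi_\varphi$ be $\mathrm{Run}_\varphi$ together with the statement that, for every $i\in I$, some state falsifies $\varphi$ in the submodel at $i$. Some model of $\psi_\varphi$ has an initial segment of type $\alpha$ iff some Kripke model has rank at least $\alpha$; for the right-to-left direction, take $I=\alpha$. Since $b(\varphi)$ is attained, $\psi_\varphi$ has height $\gamma+1$. Apply Lemma~\ref{lem:successor}.

\emph{$(3)\Rightarrow(2)$.} For $\gamma=0$, take $\top$. Otherwise there is a program whose least rejected ordinal is $\gamma$. For finite $\gamma$, let $\theta$ say that there are fewer than $\gamma$ elements. For infinite $\gamma$, apply Lemma~\ref{lem:normal} to the negation of a sentence describing $\gamma$. Now use Theorem~\ref{thm:simulation}(1).

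The implication $(2)\Rightarrow(1)$ is immediate.
\end{proof}

\subsection{Extinction times}
To obtain a limit ordinal $\gamma$ as an extinction time, we need states that survive to each stage below $\gamma$, although no state survives through all of them. Parts (2) and (3) of Theorem~\ref{thm:simulation} reduce this to a problem about words. Because (3) concerns factors rather than prefixes, the information in a word must be readable from every starting point.

\begin{lemma}[Coding invariant under shifts]\label{lem:coding}
Let $\gamma$ be a limit ordinal and a first-order height. There is a $\Sigma^1_1$ sentence $\Psi$ about words such that:
\begin{enumerate}
\item For each $\alpha<\gamma$, there is a word of length $\alpha$ whose infinite factors all satisfy $\Psi$.
\item There is no word of length $\gamma$ whose infinite proper prefixes all satisfy $\Psi$.
\end{enumerate}
\end{lemma}
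\begin{proof}
Let $\psi$ have height $\gamma$. We may assume that its vocabulary is relational. By compactness, $\gamma>\omega$.

\emph{Case 1: $\gamma<\omega^\gamma$.} Put $\kappa=|\gamma|$. Uncountable cardinals are fixed points of $\xi\mapsto\omega^\xi$, so $\kappa<\gamma$. By continuity, there is $\beta_0$ with $\omega<\beta_0<\gamma$ and $\omega^{\beta_0}\geq\gamma$.

A set $X$ of ordinals \emph{codes} the structure with domain $\{x:\code{0,x}\in X\}$ whose $j$th relation ($j\geq1$) holds of $\bar x$ iff $\code{j,\bar x}\in X$. A \emph{gap} of a set of ordinals is the interval strictly between two consecutive elements. Let $\Psi$ say of a word $(\beta,<,Q_1,Q_2)$ that one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item $\beta=\omega$, or some model of $\psi$ has an initial segment of type $\omega^\beta$.
\item $Q_2$ has a least positive element $\mu$, and the set of order types of the gaps of $Q_1\cap\mu$ codes a model of $\psi$ with an initial segment of type $\beta$.
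\end{enumerate}
This is $\Sigma^1_1$ by Lemma~\ref{lem:projective} and the remark after it.

For (2), suppose that such a word exists. Its prefixes of length $\beta\in[\beta_0,\gamma)$ fail (A), so they satisfy (B), all with the same $\mu$ and the same coded model. That model has initial segments of all types below $\gamma$. Their union has type $\gamma$, a contradiction.

For (1), take a model of $\psi$ with an initial segment of type $\alpha$ and with domain contained in $\kappa$. Let $X\subseteq\kappa$ be its code. For $\xi<\kappa$, put $x_\xi=x$ if $\xi=\code{x,\eta}$ for some $x\in X$ and some $\eta$, and put $x_\xi=\min X$ otherwise. Concatenate, for $\xi<\kappa$, the blocks consisting of a $1$ followed by $x_\xi$ zeros. Since $x_\xi\leq\max(\xi,\min X)$, each proper partial concatenation has cardinality below $\kappa$. The resulting binary sequence $y$ thus has length $\kappa$. Every element of $X$ occurs cofinally often among the $x_\xi$. Hence, in every nonempty final segment of $y$, the gaps between ones have exactly the order types in $X$.

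Let $Q_1\subseteq\alpha$ be given by repeating $y$ with period $\kappa$, and let $Q_2$ consist of the ordinals $\kappa\cdot\nu<\alpha$. An infinite factor of length $\beta\leq\kappa$ satisfies (A): either $\beta=\omega$, or $\kappa$ is uncountable and $\omega^\beta\leq\kappa<\gamma$. In a factor of length $\beta>\kappa$, the least positive element of $Q_2$ is $\kappa$, and the part of $Q_1$ below it is given by a nonempty final segment of $y$. As $\beta\leq\alpha$, this factor satisfies (B).

\emph{Case 2: $\gamma=\omega^\gamma$.} Now $\gamma$ is closed under pairing and under $\xi\mapsto\omega^\xi$. Skolemize $\psi$, replace equality by a symbol $\approx$, and add the congruence axioms. We obtain a sentence $\forall\bar x\,\chi$, with $\chi$ quantifier-free and without equality, whose models have quotients satisfying $\psi$. Every model of $\psi$ expands to a model of this sentence with $\approx$ as equality. We may assume that every variable in $\bar x$ occurs in $\chi$, and that the function symbols $g_1,\ldots,g_n$ have positive arity. Let $R_1,\ldots,R_l$ be the relation symbols, including $I$, $\lhd$, and $\approx$.

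For $X\subseteq\gamma$, let $H_X$ be the structure on $\gamma$ in which
\[
g_j(\bar x)=\code{j,\bar x},\qquad R_j(\bar x)\iff\code{j,\bar x}\in X.
\]
Put $e(\xi)=\code{0,\xi}$. For each choice of the parameters $\bar x$, $x$, $\eta$ below $\gamma$, consider the following \emph{requirements} on $H_X$:
\begin{enumerate}[label=(H\arabic*)]
\item $\chi(\bar x)$;
\item $I(e(\eta))\land\bigwedge_{\xi<\eta}e(\xi)\lhd e(\eta)$;
\item $(I(x)\land x\lhd e(\eta))\to\bigvee_{\xi<\eta}x\approx e(\xi)$.
\end{enumerate}
A requirement \emph{queries} the codes of the atomic statements occurring in it. The queries of each requirement are bounded below $\gamma$, and each of its parameters is smaller than one of its queries.

Let $\Psi$ say of a word $(\beta,<,Q_1)$ that $X=\{\xi:\omega^\xi\in Q_1\}$ meets every requirement whose queries $\xi$ all satisfy $\omega^\xi<\beta$. Such requirements have parameters below $\beta$, so $\Psi$ is $\Sigma^1_1$ as before.

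For (2), such a word would give a set $X$ meeting all requirements. By (H1), $H_X/{\approx}$ is a model of $\psi$. By (H2) and (H3), the classes of the $e(\eta)$ form an initial segment of type $\gamma$, a contradiction.

For (1), take a model $N$ of $\psi$ with an initial segment $(a_\xi)_{\xi<\alpha}$, expanded as above. Define $\pi\colon\gamma\to N$ by recursion so that
\[
\pi(e(\xi))=a_\xi\quad(\xi<\alpha),\qquad \pi(g_j(\bar x))=g_j^N(\pi(\bar x)),
\]
with arbitrary values elsewhere. This is possible because codes are uniquely readable and exceed their arguments. Put $X=\{\code{j,\bar x}:N\models R_j(\pi(\bar x))\}$. Then $X$ meets all instances of (H1), and those of (H2) and (H3) with $\eta<\alpha$.

Let $Q_1$ consist of the nonzero $\nu<\alpha$ such that the last exponent in the Cantor normal form of $\nu$ lies in $X$. The last exponent of $\sigma+\omega^\xi$ is $\xi$ for every $\sigma$. Hence every factor, of length $\beta$ say, decodes to $\{\xi\in X:\omega^\xi<\beta\}$. The requirements that $\Psi$ tests in this factor have parameters below $\beta\leq\alpha$, so they are met.
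\end{proof}

\begin{theorem}[Extinction times]\label{thm:extinction}
In PAL and in BPAL, over K and over S5 with $|G|\geq2$, the following are equivalent for an ordinal $\gamma$:
\begin{enumerate}
\item $\gamma$ is the extinction time of a commonly unknowable formula of $\mathcal L$.
\item $\gamma$ is a first-order height.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{$(1)\Rightarrow(2)$.} Let $\varphi$ have extinction time $\gamma$. Add to $\mathrm{Run}_\varphi$ the statement that there is a state which, for every $i\in I$, belongs to the submodel at $i$ and satisfies $\varphi$ there. This sentence has a model with an initial segment of type $\alpha$ iff $S_\alpha\neq\varnothing$ in some Kripke model, that is, iff $\alpha<\gamma$. It is satisfiable, with $I$ empty, and has height $\gamma$.

\emph{$(2)\Rightarrow(1)$.} For $\gamma=1$, take $\bot$. If $\gamma=\delta+1$ with $\delta>0$, then $\delta$ is $\Pi^1_1$-describable by Lemma~\ref{lem:successor}. As in the proof of Theorem~\ref{thm:stabilization}, it is the least ordinal rejected by some program, and \eqref{eq:bounds} gives $b(\varphi_E)=\gamma$.

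If $\gamma$ is a limit, apply Lemma~\ref{lem:normal} to the sentence from Lemma~\ref{lem:coding}, and consider $\varphi_E$. By Theorem~\ref{thm:simulation}(2), no state of any model is alive at $\gamma$. By Theorem~\ref{thm:simulation}(3), for each $\alpha<\gamma$ some model has a state alive at $\alpha$. Thus $b(\varphi_E)=\gamma$.
\end{proof}

\subsection{Examples and decision problems}
\begin{corollary}\label{cor:examples}
The following hold in PAL and in BPAL, over K and over S5 with $|G|\geq2$.
\begin{enumerate}
\item Every nonzero recursive ordinal other than $\omega$ is an extinction time. So are $\omega_1$ and $(2^{\aleph_0})^+$.
\item No countable admissible ordinal is an extinction time. In particular, $\omega$ and $\omega_1^{\mathrm{CK}}$ are not, although both are stabilization bounds.
\item One can write down a commonly unknowable formula for which ZFC proves that its extinction time is an ordinal iff there is an inaccessible cardinal.
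\end{enumerate}
\end{corollary}
\begin{proof}
\emph{(1).} For finite $n\geq1$, the sentence $|I|<n$ has height $n$. For the other ordinals, let $\psi$ say that, if $(I,\lhd)$ has a limit point, then it has a least one, whose set $Z$ of predecessors satisfies a further condition. In a model with an initial segment of type greater than $\omega$, the set $Z$ has type $\omega$. For height $\omega_1$, require an injection of $I$ into $Z$. For height $(2^{\aleph_0})^+$, require a relation assigning distinct subsets of $Z$ to distinct elements of $I$. For recursive $\gamma>\omega$, fix an arithmetical definition of a well-order of type $\gamma$. Require operations $+$ and $\times$ on $Z$ satisfying their recursion equations, and an isomorphism of $(I,\lhd)$ with a proper initial segment of the order so defined. In each case every smaller ordinal expands to a model, and no model has an initial segment of the stated type.

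\emph{(2).} Let $\gamma$ be countable and admissible, and suppose that $\psi$ has models with initial segments of all types below $\gamma$. For $\beta<\gamma$, the usual infinitary sentence saying that the predecessors of some element have type $\beta$ belongs to $L_\gamma$. These sentences together with $\psi$ form a theory that is $\Sigma_1$ over $L_\gamma$, and each of its subsets belonging to $L_\gamma$ has a model. The Barwise compactness theorem \citep[Chapter~III]{barwise} states that such a theory has a model; for $\gamma=\omega$, this is ordinary compactness. Hence $\psi$ does not have height $\gamma$.

The ordinal $\omega$ is described by a first-order sentence. Being isomorphic to a recursive order is a $\Sigma^1_1$ property of infinite ordinals, since arithmetic can be quantified over on the first $\omega$ elements. So $\omega_1^{\mathrm{CK}}$ is $\Pi^1_1$-describable as well.

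\emph{(3).} An ordinal $\alpha$ is inaccessible iff it is a limit above $\omega$, no map from a smaller ordinal is cofinal in it, and no relation assigns distinct subsets of a fixed smaller ordinal to its distinct elements. This property is $\Pi^1_1$. Apply Lemma~\ref{lem:normal} to its negation, and use \eqref{eq:bounds} and the sentence following it.
\end{proof}

Every model has finite rank iff $b(\varphi)<\omega$, again by disjoint unions \citep[cf.][Theorem~25]{yamadaA}. The first part of the next theorem therefore shows that finite stabilization is undecidable.

\begin{theorem}[Finite stabilization and $\omega$-stabilization]\label{thm:complexity}
In PAL and in BPAL, over K and over S5 with $|G|\geq2$:
\begin{enumerate}
\item The set $\{\varphi\in\mathcal L:b(\varphi)<\omega\}$ is $\Sigma^0_1$-complete. Hardness holds already for commonly unknowable formulas.
\item The set $\{\varphi\in\mathcal L:b(\varphi)\leq\omega\}$ is $\Pi^1_1$-complete.
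\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(1).} For finite $n$, we have $b(\varphi)\leq n$ iff the PAL formula $\langle!\varphi\rangle^n\lnot\varphi$, which defines the states removed at $n$, is unsatisfiable. This is decidable, which gives membership in $\Sigma^0_1$.

For hardness, we use the theorem of \citet{berger} that failure to tile $\mathbb N^2$ is a $\Sigma^0_1$-complete property of finite sets of Wang tiles. Given a tile set, form a program with a unary symbol for each tile and with the relation $J$ from the proof of Lemma~\ref{lem:normal}. Let $\theta$ say that the domain is finite, that each element carries exactly one tile, and that the tiles at the codes of adjacent points match whenever both codes lie in the domain. If $\mathbb N^2$ can be tiled, the least rejected ordinal is $\omega$. Otherwise some finite square cannot be tiled, by K\"onig's lemma, and the least rejected ordinal is finite. By \eqref{eq:bounds}, $b(\varphi_E)<\omega$ iff there is no tiling.

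\emph{(2).} We have $b(\varphi)>\omega$ iff the sentence $\psi_\varphi$ from the proof of Theorem~\ref{thm:stabilization} has a model with an initial segment of type $\omega+1$. By Lemma~\ref{lem:projective}, this is a $\Sigma^1_1$ statement about $(\omega,<)$, computable from $\varphi$. Conversely, given a $\Sigma^1_1$ sentence $\Psi$ in $\{<\}$, take the program from Lemma~\ref{lem:normal}. By Theorem~\ref{thm:simulation}(1), $b(\varphi_S)\leq\omega$ iff $(\omega,<)\not\models\Psi$. The latter problem is $\Pi^1_1$-complete, since $\Psi$ can quantify over $+$ and $\times$ and fix them by their recursion equations.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Over K and multi-agent S5, the ordinal stabilization bounds of iterated announcements are the $\Pi^1_1$-describable ordinals, and the ordinal extinction times are the first-order heights. The same construction determines the complexity of finite stabilization and $\omega$-stabilization. The restriction to two or more agents in S5 is necessary, because with one agent every bound is finite \citep[footnote to Theorem~24]{yamadaA}.

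Some questions remain. Theorem~\ref{thm:stabilization} identifies the bounded spectra that are downward closed, but we have not classified spectra with gaps. Our formulas have large modal depth, and we do not know the least depth at which finite stabilization becomes undecidable. It would also be interesting to determine the bounds over other frame classes, such as single-agent K4 and S4.

\end{document}
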